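\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Eb}{\bar{\mathbf{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\gK}{g^{\mathrm{Kelly}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Sharp Limits of Convergent Learning in Discrete-Time Risk-Sensitive Benchmarked Investment Management}
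\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well an investor can do in the discrete-time benchmarked factor model of Lleo and Runggaldier when she learns while trading and her policy must converge to the optimal one. Drifts are unknown, volatilities are known and nondegenerate, factors are stable, and positions are unconstrained. The risk-sensitive criterion, with sensitivity $\theta>0$, is applied to her cumulative realized excess return. For any class of such markets, we find the best long-run rate among learners that converge on the class, and we construct a horizon-free learner that attains it. If the benchmark is a fixed mix of traded assets, this rate is at least $1/(1+\theta)$ times the known-parameter rate, and examples with one asset and one factor show that the constant is sharp. If the benchmark is unspanned and asset and factor noises are correlated, every learner that converges in all stable markets has rate $-\infty$ in each of them. Without that correlation, the best rate is finite. The losses come from the convergence requirement: once it is dropped, the known-parameter rate is attainable.
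\end{abstract}

\noindent\textbf{keywords}: risk-sensitive control, reinforcement learning, lower bounds, benchmarked investment, fractional Kelly strategies, free energy-entropy duality.

\noindent\textbf{MSC classes}: 60F10; 68T05; 91G10; 93E20; 93E35.

\section{Introduction}

This paper asks what a convergence theorem can deliver to a risk-sensitive investor who learns her policy from the market. \citet{LRa} derive the optimal policy of a benchmarked investor in a Gaussian factor model with periodic rebalancing. For unknown parameters, they propose to learn this affine policy by policy gradient or actor-critic updates, and they leave convergence of the updates as the main point to be established. One would like to complete their program with a learner that converges to the optimal policy and also earns the optimal risk-sensitive rate. We show that this is impossible in general, and we compute exactly how much must be given up.

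We keep their market. The volatilities are known and nondegenerate, the factor process is stable, and the drifts are unknown. A learner is \emph{convergent} on a class $\Theta$ of markets if, in each of them, its time-averaged squared distance to the optimal policy tends to zero in probability. We score the learner with the investor's own criterion, $-\theta^{-1}\ln\E[e^{-\theta R_K}]$ with $\theta>0$, where $R_K$ is the log excess return it realizes over $K$ periods. This criterion is driven by rare paths, including paths on which the true market imitates another one. On those paths a convergent learner must adopt the optimal policy of the imitated market, together with its intertemporal hedges.

Several earlier works are close to ours. \citet{Merhav} shows that universal strategies can attain optimal exponential moments without knowledge of the model, an idea that matches the universal portfolios of \citet{Cover}. He imposes no convergence requirement. \citet{BG} study a Bayesian investor with finitely many possible constant risk premia, all positive. With negative power utility, her allocation at a fixed date tends to the one for the lowest premium as the horizon grows. \citet{XGH} obtain sublinear regret for the episodic risk-sensitive regulator. Their regret adds up the value gaps of successive policies, so estimation risk stays outside the exponential. \citet{LRb} treat the continuous-time benchmarked model with known parameters.

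Our tools also have known sources. The imitation argument goes back to \citet{Bahadur} and \citet{LaiRobbins}, and \citet{FanGlynn} use it to show that optimized bandit algorithms have heavy regret tails. Testing a model and reverting to a worst-case algorithm is a device of \citet{BS}. Our occupation measure argument follows the method of \citet{DE}. We combine these tools to make three contributions.

First, we identify the best rate of a convergent learner for an arbitrary class $\Theta$ of stable markets (Theorem \ref{th:main}). In the market $\Gamma$, it is
\[
\min\Big\{\lambda^*(\Gamma),\ \inf_{\Phi\in\Theta}\big[g(\Phi)+\theta^{-1}\cD(\Phi\|\Gamma)\big]\Big\}.
\]
Here $\lambda^*$ is the known-parameter rate, $g(\Phi)$ is the ordinary excess growth rate of the risk-sensitive optimal policy in the market $\Phi$, and $\cD$ is the relative entropy rate. The class need not be compact. One learner, which does not know the horizon, attains this rate in every stable market.

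Second, when the benchmark is a fixed mix of traded assets, the best convergent learner keeps at least the fraction $1/(1+\theta)$ of $\lambda^*$. For no $\theta>0$ can this constant be improved, even with one asset, one factor, and two candidate markets (Theorem \ref{th:spanned}). On the other hand, in a fixed market of this kind with predictable returns, discrete rebalancing makes convergence free for all sufficiently small $\theta$ (Proposition \ref{prop:kelly}).

Finally, when the benchmark is unspanned, which is the main case in \citet{LRa}, there is a dichotomy (Theorem \ref{th:unspanned}). If some asset noise is correlated with some factor noise, every learner that converges in all stable markets has rate $-\infty$ in all of them, although holding cash has a finite rate. Otherwise, the best convergent rate is finite. The negative parts of both theorems survive independent exploration noise of bounded variance, and a training sample proportional to the horizon whose randomness is included in the criterion (Proposition \ref{prop:RL}).

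\section{Setting Up the Risk-Sensitive Benchmarked Learning Problem}

We take the rebalancing interval as the unit of time, which only rescales the coefficients. Let $W$ be a $d$-dimensional Wiener process and $w_k:=W_{k+1}-W_k$. A prime denotes transposition, $|\cdot|$ is the Euclidean or Frobenius norm, and $|z|_Q^2:=z'Qz$.

\subsection{Model for the Financial Market}

\noindent\textbf{1. Assets, Benchmark, and Factors}\\
There are $m\ge1$ discounted asset prices $S^i$, a discounted benchmark level $L$, and $n\ge1$ factors $X$, with $X_0$ deterministic. For $t\in[k,k+1)$,
\begin{gather*}
\frac{dS^i_t}{S^i_t}=(a+AX_k)_i\,dt+(\Sigma\,dW_t)_i,\qquad
\frac{dL_t}{L_t}=(c+CX_k)\,dt+\Xi'dW_t,\\
X_{k+1}=b+\tilde BX_k+\Lambda w_k,\qquad \tilde B:=I_n+B .
\end{gather*}
The following assumption holds throughout.

\begin{assumption}\label{as:main}
The investor knows $\Sigma$, $\Lambda$, and $\Xi$, and one of two cases applies.
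\begin{itemize}
\item[(U)] \emph{Unspanned benchmark:} $d=n+m+1$, and the matrix with row blocks $\Sigma,\Lambda,\Xi'$ is invertible.
\item[(S)] \emph{Spanned benchmark:} $d=n+m$, the matrix with row blocks $\Sigma,\Lambda$ is invertible, and $(c,C,\Xi')=(h^{\mathrm{Bench}})'(a,A,\Sigma)$ for a known $h^{\mathrm{Bench}}\in\R^m$. The choice $h^{\mathrm{Bench}}=0$ is the cash benchmark.
\end{itemize}
\end{assumption}

\noindent\textbf{2. Unknown Parameter and Observations}\\
In both cases, the drifts correspond one-to-one to a matrix $\Gamma=(\Gamma_0,\Gamma_1)\in\R^{d\times(1+n)}$ through
\[
(a,A)=\Sigma\Gamma,\qquad (b,B)=\Lambda\Gamma,\qquad (c,C)=\Xi'\Gamma .
\]
We call $\Gamma$ the \emph{market}. Write $\xi:=(1,x')'$ and $\xi_k:=(1,X_k')'$. Observing one period of log returns and factor increments amounts to observing
\begin{equation}
Y_k=\Gamma\xi_k+w_k,\qquad\text{and then}\qquad X_{k+1}=X_k+\Lambda Y_k .
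\end{equation}
We write $\PP_\Gamma$ for the law of the model and $\varphi_\Gamma(\cdot|x)$ for the density of $\mathcal N(\Gamma\xi,I_d)$.

\medskip
\noindent\textbf{3. Stable Markets}\\
Let $\cS$ be the open set of markets for which $\tilde B=I_n+\Lambda\Gamma_1$ has spectral radius below one. For $\Gamma\in\cS$, let $\Eb_\Gamma$ denote expectation under the stationary law of $(X,Y)$, and set $\Omega_\Gamma:=\Eb_\Gamma[\xi\xi']$. This matrix is smooth in $\Gamma$. It is positive definite, because the stationary covariance of $X$ is at least $\Lambda\Lambda'>0$.

\subsection{Risk-Sensitive Criterion}

A \emph{strategy} $H=(h_k)$ holds the portfolio weights $h_k\in\R^m$ on $[k,k+1)$. Each $h_k$ is a measurable function of $Y_0,\dots,Y_{k-1}$ and of an auxiliary random element. That element is independent of $(w_k)$, and its law does not depend on $\Gamma$. It accounts for randomization, and also for the Brownian bridges observed between past rebalancing dates.

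By It\^o's formula, the log excess return over $K$ periods is $R_K=\sum_{k<K}\ell(h_k,Y_k)$, where
\begin{equation}\label{eq:ell}
\ell(h,y):=(\Sigma'h-\Xi)'y-\tfrac12|\Sigma'h|^2+\tfrac12|\Xi|^2
=\bar\ell(y)-\tfrac12|\Sigma'h-\Pi y|^2 .
\end{equation}
Here $\Pi:=\Sigma'(\Sigma\Sigma')^{-1}\Sigma$ is an orthogonal projection, and
\[
\bar\ell(y):=\max_h\ell(h,y)=\tfrac12|\Pi(y-\Xi)|^2-\Xi_\perp'y+\tfrac12|\Xi_\perp|^2,
\qquad \Xi_\perp:=(I_d-\Pi)\Xi .
\]
In case (S), $\Xi_\perp=0$ and $\ell(h^{\mathrm{Bench}},\cdot)=0$. For a risk sensitivity $\theta>0$, the investor maximizes
\begin{equation}
J_K(H;\Gamma):=-\frac1\theta\ln\E_\Gamma\big[e^{-\theta R_K}\big]\in[-\infty,\infty).
\end{equation}

\subsection{Relative Entropy and the Free Energy-Entropy Duality}

\begin{proposition}[Free Energy-Entropy Duality; see \citealp{DMR}]\label{prop:FEED}
Suppose that $\E^{\PP}[e^Z]<\infty$. For every probability $\QQ\ll\PP$ under which $Z$ is integrable,
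\[
\ln\E^{\PP}[e^Z]\ge\E^{\QQ}[Z]-D_{\rm KL}(\QQ\|\PP).
\]
Equality holds if, in addition, $d\QQ/d\PP$ is proportional to $e^Z$.
\end{proposition}

For $\Phi,\Gamma\in\cS$, the \emph{relative entropy rate} is $\cD(\Phi\|\Gamma):=\frac12\Eb_\Phi|(\Phi-\Gamma)\xi|^2$. Put $\bar\gamma:=(\Phi-\Gamma)\Eb_\Phi[\xi]$, and let $b,\tilde B$ be the coefficients of $\Gamma$. Separating mean and covariance, and using stationarity, we get
\begin{equation}\label{eq:coercive}
2\cD(\Phi\|\Gamma)\ge|\bar\gamma|^2+|(\Phi_1-\Gamma_1)\Lambda|^2,
\qquad
\Eb_\Phi[X]=(I_n-\tilde B)^{-1}(b+\Lambda\bar\gamma).
\end{equation}

\section{Solution of the Learning Problem via the Duality}

We reach the main result, Theorem \ref{th:main}, through two lemmas on known markets and three propositions on learners. Table \ref{tab} collects the notation. The letter $M$ stands for a finite positive constant that may change from line to line.

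\begin{table}[ht]
\centering
\begin{tabular}{llc}
\hline
Symbol & Meaning & Section\\
\hline
$\Gamma,\ \Phi$ & True market and imitated market & 2.1, 2.3\\
$\cD(\Phi\|\Gamma)$ & Relative entropy rate & 2.3\\
$h^*_\Gamma=D_\Gamma\xi,\ \gamma^*_\Gamma=G_\Gamma\xi$ & Long-run optimal policy and adverse drift & 3.1\\
$\lambda^*(\Gamma)$ & Optimal risk-sensitive rate with known parameters & 3.1\\
$g(\Gamma),\ \gK(\Gamma)$ & Excess growth rates of $h^*_\Gamma$ and of the Kelly policy & 3.1\\
$\delta(\Gamma)$ & Covariance correction due to discrete time & 3.1\\
$\lambda_\Theta(\Gamma)$ & Best rate of a learner convergent on $\Theta$ & 3.2\\
\hline
\end{tabular}
\caption{Main notation}\label{tab}
\end{table}

\subsection{Optimal Controls in a Known Market}

The first lemma is a long-run version of Proposition 3.8 and Theorem 3.11 of \citet{LRa}, obtained by the classical Gaussian calculation of \citet{Jacobson}. We prove it because we need the exact additive constant, which differs from theirs (Remark \ref{rem:const}).

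\begin{lemma}\label{lem:known}
For $\Gamma\in\cS$, there are a number $\lambda^*(\Gamma)$, a function $u(x)=\frac12x'Px+p'x$ with $P\le0$, and affine maps $h^*=h^*_\Gamma=D_\Gamma\xi$ and $\gamma^*=\gamma_\Gamma^*=G_\Gamma\xi$ with the following properties, where $N:=-\Lambda'P\Lambda\ge0$.
\begin{enumerate}[(i)]
\item The criterion $J_K(\cdot\,;\Gamma)$ is maximized by controls $h_k=D^{(K-k)}\xi_k$, with $D^{(j)}\to D_\Gamma$ as $j\to\infty$, and $K^{-1}\max_HJ_K(H;\Gamma)\to\lambda^*(\Gamma)$. The map $\Gamma\mapsto D_\Gamma$ is continuous, and $\Gamma+G_\Gamma\in\cS$.
\item With $x^+:=b+\tilde Bx+\Lambda\gamma^*(x)$,
\begin{align}
\Sigma'h^*&=\Pi(\Gamma\xi+\gamma^*),\label{eq:h}\\
\gamma^*&=-\theta(\Sigma'h^*-\Xi)+\Lambda'(Px^++p),\label{eq:gamma}\\
Px+p&=-\theta\Gamma_1'(\Sigma'h^*-\Xi)+\tilde B'(Px^++p),\label{eq:env}\\
\frac{\theta}{1+\theta}\Gamma_1'\Pi\Gamma_1&\le-P\le\theta\sum_{i\ge0}(\tilde B^i)'\Gamma_1'\Pi\Gamma_1\tilde B^i.\label{eq:P}
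\end{align}
\item If $q_\Gamma(\cdot|x)$ is the density of $\mathcal N\big(\Gamma\xi+\gamma^*(x),(I_d+N)^{-1}\big)$, then
\begin{equation}\label{eq:psi}
\psi(x,y):=\ln\frac{q_\Gamma(y|x)}{\varphi_\Gamma(y|x)}
=\theta\lambda^*(\Gamma)-\theta\ell(h^*(x),y)+u(x+\Lambda y)-u(x).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{One period.} Let $v$ be a concave quadratic with Hessian $P_v$. Put $N_v:=-\Lambda'P_v\Lambda$ and
\[
F_v(h,\gamma;x):=-\theta\ell(h,\Gamma\xi+\gamma)-\tfrac12|\gamma|^2+v(b+\tilde Bx+\Lambda\gamma).
\]
This quadratic is strictly convex in $h$ and has Hessian $-(I_d+N_v)<0$ in $\gamma$. It therefore has a unique saddle point, given by $\Sigma'h_v=\Pi(\Gamma\xi+\gamma_v)$ and
\begin{equation}\label{eq:gammav}
(I_d+\theta\Pi+N_v)\gamma_v=-\theta(\Pi\Gamma\xi-\Xi)+\Lambda'\nabla v(b+\tilde Bx).
\end{equation}
Gaussian integration gives
\[
\ln\E\big[e^{-\theta\ell(h,\Gamma\xi+w_0)+v(b+\tilde Bx+\Lambda w_0)}\big]
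=\max_\gamma F_v(h,\gamma;x)-\tfrac12\ln\det(I_d+N_v).
\]
The minimum over $h$ is attained at $h_v$ and equals
\[
\mathcal Tv(x):=-\min_\gamma\big\{\theta\bar\ell(\Gamma\xi+\gamma)+\tfrac12|\gamma|^2-v(b+\tilde Bx+\Lambda\gamma)\big\}-\tfrac12\ln\det(I_d+N_v).
\]
The expression in braces is jointly convex in $(x,\gamma)$, so $\mathcal Tv$ is again a concave quadratic. Let $v_j:=\mathcal T^j0$. Successive conditioning yields $\E_\Gamma[e^{-\theta R_K}]\ge e^{v_K(X_0)}$ for every strategy, with equality for $h_k=h_{v_{K-k-1}}(X_k)$.

\emph{Quadratic coefficient.} The Hessian $P^{(j)}$ of $v_j$ satisfies
\[
-x'P^{(j)}x=\min_{(\gamma_i)}\sum_{i<j}\big(\theta|\Pi(\Gamma_1z_i+\gamma_i)|^2+|\gamma_i|^2\big),
\qquad z_0=x,\quad z_{i+1}=\tilde Bz_i+\Lambda\gamma_i .
\]
The right-hand side is nondecreasing in $j$. Taking $j=1$ gives the lower bound in \eqref{eq:P}, and taking $\gamma_i=0$ gives the upper bound. So $P^{(j)}$ converges to a fixed point $P\le0$ of the recursion, and \eqref{eq:P} holds.

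Consider any fixed point $P\le0$, with minimizing feedback $\gamma_i=G_1z_i$. Along this feedback, $\sum_i|\gamma_i|^2\le-x'Px$. Since $\tilde B$ is stable, every square-summable input drives $z_i$ to zero. It follows that $\tilde B+\Lambda G_1$ is stable and, by iterating the fixed point equation, that $-x'Px$ is the minimum of the infinite sum. The nonpositive fixed point is thus unique. It is locally bounded in $\Gamma$ by \eqref{eq:P} and has a closed graph, so it is continuous in $\Gamma$.

\emph{Remaining coefficients.} Let $p^{(j)}:=\nabla v_j(0)$, and let $G_1^{(j)}$ be the slope of $\gamma_{v_j}$. The envelope theorem and \eqref{eq:gammav} give
\[
p^{(j+1)}=(\tilde B+\Lambda G_1^{(j)})'p^{(j)}+f(P^{(j)},\Gamma)
\]
for a continuous function $f$. The coefficient matrices converge to a stable matrix. Hence $p^{(j)}$ converges to $p=(I_n-(\tilde B+\Lambda G_1)')^{-1}f(P,\Gamma)$, which is continuous in $\Gamma$.

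Now $\mathcal Tu-u$ is a constant, which we call $-\theta\lambda^*(\Gamma)$, and $v_{j+1}(0)-v_j(0)$ converges to it. With $h^*:=h_u$ and $\gamma^*:=\gamma_u$, this proves (i). Equations \eqref{eq:h}--\eqref{eq:env} are the first-order and envelope conditions for $F_u$. Finally, the exponential of the right-hand side of \eqref{eq:psi}, multiplied by $\varphi_\Gamma(y|x)$, integrates to one in $y$ and is proportional to $\exp F_u(h^*,y-\Gamma\xi;x)$. It therefore equals $q_\Gamma(y|x)$.
\end{proof}

For $\Gamma\in\cS$, define
\begin{gather*}
g(\Gamma):=\Eb_\Gamma[\ell(h^*_\Gamma(X),Y)],\qquad
\gK(\Gamma):=\Eb_\Gamma[\bar\ell(\Gamma\xi)],\\
\delta(\Gamma):=\tfrac12\big(\tr N-\ln\det(I_d+N)\big)\ge0 .
\end{gather*}

\begin{lemma}\label{lem:ident}
For every $\Gamma\in\cS$,
\begin{align}
\gK(\Gamma)-g(\Gamma)&=\tfrac12\Eb_\Gamma|\Pi\gamma^*|^2,\label{eq:id1}\\
\theta\big(g(\Gamma)-\lambda^*(\Gamma)\big)&=\delta(\Gamma)+\tfrac12\Eb_\Gamma|\gamma^*|^2_{I_d+N},\label{eq:id2}\\
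\min_{\Phi\in\cS}\Big\{\gK(\Phi)+\frac1\theta\cD(\Phi\|\Gamma)\Big\}&=\lambda^*(\Gamma)+\frac{\delta(\Gamma)}\theta .\label{eq:id3}
\end{align}
In particular, $\lambda^*\le g\le\gK$. In case (S), $\lambda^*\ge0$.
\end{lemma}

\begin{proof}
Since $\ell$ is affine in $y$, \eqref{eq:id1} follows from \eqref{eq:ell} and \eqref{eq:h}. Next, integrate \eqref{eq:psi} against the stationary law of $\Phi\in\cS$. The terms in $u$ cancel, and we obtain
\begin{align*}
\theta\,\Eb_\Phi[\ell(h^*_\Gamma(X),Y)]+\cD(\Phi\|\Gamma)-\theta\lambda^*(\Gamma)
&=\Eb_\Phi\Big[\ln\frac{\varphi_\Phi(Y|X)}{q_\Gamma(Y|X)}\Big]\\
&=\delta(\Gamma)+\tfrac12\Eb_\Phi|(\Phi-\Gamma-G_\Gamma)\xi|^2_{I_d+N}.
\end{align*}
The choice $\Phi=\Gamma$ gives \eqref{eq:id2}. Moreover, $\Eb_\Phi[\ell(h^*_\Gamma(X),Y)]\le\gK(\Phi)$, with equality at $\Phi=\Gamma+G_\Gamma$ by \eqref{eq:h}. This gives \eqref{eq:id3}. In case (S), holding $h^{\mathrm{Bench}}$ yields $J_K=0$.
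\end{proof}

\begin{remark}\label{rem:const}
The controls above agree with Proposition 3.8 of \citet{LRa}. Their adversary, however, can only shift the mean of $w_k$, whereas the optimal tilt $q_\Gamma$ also changes its covariance. Their constant term accordingly contains $-\frac12\tr N$ in place of $-\frac12\ln\det(I_d+N)$. The value in their Corollary 3.12 thus grows at the rate $\lambda^*+\delta/\theta$. By \eqref{eq:P}, this exceeds the true optimal rate exactly when $A\ne0$. We measure all losses from the true rate $\lambda^*$.
\end{remark}

\subsection{Convergent Learners and the Imitation Bound}

\begin{definition}[Convergent Learner]\label{def:conv}
A \emph{learner} is a sequence of strategies $H^K=(h_k^K)_{k<K}$, one for each horizon. It is \emph{convergent} on a nonempty class $\Theta\subseteq\cS$ if, for every $\Phi\in\Theta$,
\begin{equation}\label{eq:conv}
\frac1K\sum_{k<K}|h^K_k-h^*_\Phi(X_k)|^2\longrightarrow0\quad\text{in $\PP_\Phi$-probability.}
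\end{equation}
\end{definition}

No speed of convergence and no uniformity in $\Phi$ is required. By Lemma \ref{lem:known}(i), the definition is unchanged if $h^*_\Phi$ is replaced by the finite-horizon optimal controls. For $\Gamma\in\cS$, set
\begin{equation}\label{eq:lamTheta}
\lambda_\Theta(\Gamma):=\min\Big\{\lambda^*(\Gamma),\ \inf_{\Phi\in\Theta}\Big[g(\Phi)+\frac1\theta\cD(\Phi\|\Gamma)\Big]\Big\}\in[-\infty,\infty).
\end{equation}

\begin{proposition}[Imitation Bound]\label{prop:upper}
Every learner convergent on $\Theta$ satisfies $\limsup_KK^{-1}J_K(H^K;\Gamma)\le\lambda_\Theta(\Gamma)$ for all $\Gamma\in\cS$.
\end{proposition}

\begin{proof}
The bound by $\lambda^*(\Gamma)$ is in Lemma \ref{lem:known}(i). Fix $\Phi\in\Theta$. We have
\[
|\ell(h,y)-\ell(\tilde h,y)|\le M|h-\tilde h|\big(|y|+|\tilde h|+|h-\tilde h|\big).
\]
By \eqref{eq:conv}, the Cauchy--Schwarz inequality, and the ergodic theorem, $R_K/K\to g(\Phi)$ in $\PP_\Phi$-probability. Let $\mathcal L_K$ be the log likelihood ratio of $\PP_\Phi$ to $\PP_\Gamma$ over $K$ periods. The ergodic theorem also gives $\mathcal L_K/K\to\cD(\Phi\|\Gamma)$ under $\PP_\Phi$. For every $\epsilon>0$ and all large $K$, it follows that
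\[
\E_\Gamma[e^{-\theta R_K}]=\E_\Phi[e^{-\theta R_K-\mathcal L_K}]
\ge\tfrac12\,e^{-K(\theta g(\Phi)+\cD(\Phi\|\Gamma)+\epsilon)} .\qedhere
\]
\end{proof}

\subsection{A Learner That Attains the Bound}

A matching learner must also withstand paths that imitate no market in $\Theta$. Such paths may switch between markets, change the noise covariance, or take the factors very far from their mean. Our learner tests its estimate at every date and abandons it when the test fails.

Fix a sequence dense in $\Theta$ and a sequence $(\mathtt D_i)_{i\ge1}$ dense in $\R^{m\times(1+n)}$. Let $\pi_i(x)$ be the projection of $\mathtt D_i\xi$ onto the centered ball of radius $i$. For $j\ge1$, define the block $I_j:=\{(j-1)^2,\dots,j^2-1\}$ and the level $\rho_j:=\lceil\ln(j+2)\rceil$.

\begin{definition}[The Strategy $H^\Theta$]\label{def:learner}
On the block $I_j$, proceed as follows.
\begin{enumerate}[(i)]
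\item \emph{Estimate.} With sums over $k<(j-1)^2$, compute $\bar\Gamma_j:=(\sum Y_k\xi_k')(I_{1+n}+\sum\xi_k\xi_k')^{-1}$. Let $\hat\Gamma_j$ be the first term of the dense sequence in $\Theta$ whose distance to $\bar\Gamma_j$ is less than $\operatorname{dist}(\bar\Gamma_j,\Theta)+1/j$.
\item \emph{Test.} The date $k\in I_j$ is \emph{accepted} if all earlier dates of $I_j$ are accepted and
\begin{gather}
|\xi_k|+|\hat\Gamma_j|+|D_{\hat\Gamma_j}|+|\Omega_{\hat\Gamma_j}|\le\rho_j,\label{eq:test1}\\
\Big|\sum_{t\in I_j,\,t<k}(\xi_t\xi_t'-\Omega_{\hat\Gamma_j})\Big|
+\Big|\sum_{t\in I_j,\,t<k}(Y_t-\hat\Gamma_j\xi_t)\xi_t'\Big|\le j^{3/4}.\label{eq:test2}
\end{gather}
Otherwise it is \emph{rejected}. This decision is made before $Y_k$ is seen.
\item \emph{Trade.} At an accepted date, hold $h_k=D_{\hat\Gamma_j}\xi_k$. At a rejected date, hold $h_k=\sum_{i\le\rho_j}\omega_{i,k}\pi_i(X_k)$. The weights $\omega_{i,k}$ sum to one and are proportional to $\exp\{j^{-1/2}\sum_t\ell(\pi_i(X_t),Y_t)\}$, where $t$ runs over the earlier rejected dates of $I_j$.
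\end{enumerate}
\end{definition}

The rule at rejected dates is the exponentially weighted average \citep[Chapter 2]{CBL}.

\begin{proposition}[Convergence]\label{prop:conv}
Let $\Gamma\in\Theta$. Then, $\PP_\Gamma$-almost surely, $D_{\hat\Gamma_j}\to D_\Gamma$ and only finitely many dates are rejected. In particular, $H^\Theta$ is convergent on $\Theta$.
\end{proposition}

\begin{proof}
For an interval $I$ of dates, let
\[
Z(I):=\Big|\sum_{k\in I}(\xi_k\xi_k'-\Omega_\Gamma)\Big|+\Big|\sum_{k\in I}w_k\xi_k'\Big| .
\]
Each entry of the two sums has $L^2$ norm at most $M|I|^{1/2}$. For the first sum, this is because the means and the covariances of the summands decay geometrically. For the second, the summands are orthogonal. The entries are polynomials of degree at most two in Gaussian variables, and the $L^{20}$ norm of such a polynomial is at most an absolute constant times its $L^2$ norm \citep[Theorem 5.10]{Janson}. Thus $\E_\Gamma[Z(I)^{20}]\le M|I|^{10}$.

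By Markov's inequality, the probability that $Z(I)>j^{2/3}$ for some initial segment $I$ of $I_j$ is $O(j^{-7/3})$. The probability that $Z(I_1\cup\dots\cup I_{j-1})>j^{4/3}$ is $O(j^{-20/3})$. By the Borel--Cantelli lemma, almost surely neither event occurs for large $j$. Gaussian tails also give $|\xi_k|=O(\sqrt{\ln k})$ almost surely. Since $\Omega_\Gamma>0$,
\[
\bar\Gamma_j-\Gamma=\Big(\sum w_k\xi_k'-\Gamma\Big)\Big(I_{1+n}+\sum\xi_k\xi_k'\Big)^{-1}=O(j^{-2/3}).
\]
Hence $|\hat\Gamma_j-\Gamma|\le2|\bar\Gamma_j-\Gamma|+1/j=O(j^{-2/3})$. It follows that $\Omega_{\hat\Gamma_j}-\Omega_\Gamma=O(j^{-2/3})$ and $D_{\hat\Gamma_j}\to D_\Gamma$.

Uniformly in $k\in I_j$, the left-hand sides of \eqref{eq:test1} and \eqref{eq:test2} are then $O(\sqrt{\ln j})$ and $O(j^{2/3})$, respectively. So all late dates are accepted. Since $K^{-1}\sum_{k<K}|\xi_k|^2$ is almost surely bounded, \eqref{eq:conv} follows.
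\end{proof}

\begin{proposition}[Performance]\label{prop:lower}
For every $\Gamma\in\cS$, $\liminf_KK^{-1}J_K(H^\Theta;\Gamma)\ge\lambda_\Theta(\Gamma)$.
\end{proposition}

\begin{proof}
We may assume that $\lambda:=\lambda_\Theta(\Gamma)$ is finite. Write $J_K:=J_K(H^\Theta;\Gamma)$. Let $\mathcal A_K$ and $\mathcal R_K$ be the sets of accepted and rejected dates before $K$. They lie in the first $\bar\jmath:=\lceil\sqrt K\rceil$ blocks, and $\rho:=\rho_{\bar\jmath}=O(\ln K)$. All constants and $o(1)$ terms in this proof are deterministic.

\medskip
\emph{Step 1: change of measure.} For $k\in I_j$, let $e_k:=Y_k-\hat\Gamma_j\xi_k$ if $k$ is accepted, and $e_k:=Y_k-\Gamma\xi_k$ otherwise. Let $\hat\PP$ be the law under which the $e_k$ are independent standard Gaussian vectors. With $\Delta_j:=\hat\Gamma_j-\Gamma$, the Gaussian likelihood ratio gives $\E_\Gamma[e^{-\theta R_K}]=\hat\E[e^{-\theta\hat R_K}]$, where
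\[
\hat R_K:=R_K+\frac1\theta\sum_j\sum_{k\in\mathcal A_K\cap I_j}\Big(\tfrac12|\Delta_j\xi_k|^2+e_k'\Delta_j\xi_k\Big).
\]
We bound $\hat R_K$ from below on every path, in terms of $\cE:=K+\sum_{k<K}|e_k|^2$.

\medskip
\emph{Step 2: accepted dates.} An accepted date $k\in I_j$ contributes $\xi_k'\mathfrak Q_j\xi_k+e_k'\mathfrak q_j\xi_k$ to $\hat R_K$, where $\mathfrak Q_j$ is symmetric and
\[
\xi'\mathfrak Q_j\xi=\ell(D_{\hat\Gamma_j}\xi,\hat\Gamma_j\xi)+\frac1{2\theta}|\Delta_j\xi|^2,
\qquad
\mathfrak q_j\xi=\Sigma'D_{\hat\Gamma_j}\xi-\Xi+\frac1\theta\Delta_j\xi .
\]
These matrices exist because the first coordinate of $\xi$ is one. By \eqref{eq:test1}, $|\mathfrak Q_j|\le M\rho^2$ and $|\mathfrak q_j|\le M\rho$. Since $\hat\Gamma_j\in\Theta$,
\[
\tr(\mathfrak Q_j\Omega_{\hat\Gamma_j})=g(\hat\Gamma_j)+\theta^{-1}\cD(\hat\Gamma_j\|\Gamma)\ge\lambda .
\]
Let $t$ be the last date in $\mathcal A_K\cap I_j$. By \eqref{eq:test2} at date $t$, the earlier dates of the block contribute at least $\lambda$ times their number, minus $M\rho^2j^{3/4}$. The date $t$ contributes at least $\lambda-M\rho^4-M\rho^2|e_t|$. We sum over the blocks and use the Cauchy--Schwarz inequality and $\cE\ge K$. The accepted dates contribute at least
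\begin{equation}\label{eq:acc}
\lambda|\mathcal A_K|-M\rho^4\big(\bar\jmath^{\,7/4}+\bar\jmath^{\,1/2}\cE^{1/2}\big)\ge\lambda|\mathcal A_K|-o(1)\,\cE .
\end{equation}

\medskip
\emph{Step 3: rejected dates.} The set $\mathcal R_K$ consists of at most $\bar\jmath$ maximal intervals. Each starts at $0$ or just after an accepted date $t$, in which case $|X_{t+1}|\le M(\rho^2+|e_t|)$. Within these intervals, $X_{k+1}=b+\tilde BX_k+\Lambda e_k$ with the true, stable matrix $\tilde B$. Therefore
\begin{equation}\label{eq:energy}
\sum_{k\in\mathcal R_K}\big(1+|X_k|^2+|Y_k|^2\big)\le M(\cE+\bar\jmath\rho^4)\le M\cE .
\end{equation}

Consider a rejected date $k\in I_j$. Put $\eta:=j^{-1/2}$ and $\ell_{i,k}:=\ell(\pi_i(X_k),Y_k)$, so that $|\ell_{i,k}|\le M\rho^2(1+|Y_k|)$ for $i\le\rho$. Hoeffding's lemma and the concavity of $\ell$ in $h$ give
\[
\ln\sum_{i\le\rho_j}\omega_{i,k}e^{\eta\ell_{i,k}}\le\eta\,\ell(h_k,Y_k)+M\eta^2\rho^4(1+|Y_k|^2).
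\]
The left-hand sides telescope over $k\in\mathcal R_K\cap I_j$. For each $i\le\rho_j$, their sum is at least $\eta\sum_k\ell_{i,k}-\ln\rho_j$. Hence
\[
\sum_{k\in\mathcal R_K\cap I_j}\big(\ell_{i,k}-\ell(h_k,Y_k)\big)
\le j^{1/2}\ln\rho+Mj^{-1/2}\rho^4\sum_{k\in\mathcal R_K\cap I_j}(1+|Y_k|^2).
\]
Fix $i$. For large $K$, this estimate applies to all blocks with $j>K^{1/4}$. By \eqref{eq:energy}, their total is at most $\bar\jmath^{\,3/2}\ln\rho+MK^{-1/8}\rho^4\cE$. The other blocks contain at most $K^{1/2}$ dates. There, each difference is at most $M\rho^2(1+|Y_k|)$, for a total of at most $M\rho^2K^{1/4}\cE^{1/2}$. Together with \eqref{eq:acc}, we obtain, for each fixed $i$,
\begin{equation}\label{eq:path}
\hat R_K-\lambda K\ge\sum_{k\in\mathcal R_K}\big(\ell(\pi_i(X_k),Y_k)-\lambda\big)-o(1)\,\cE .
\end{equation}

\medskip
\emph{Step 4: the worst-case measure has entropy $O(K)$.} For fixed $K$, $|\hat R_K|$ is at most a constant times $\cE^{1/2}$. So the probability $\QQ_K$ with $d\QQ_K/d\hat\PP$ proportional to $e^{-\theta\hat R_K}$ is well defined, and $\cE$ is integrable under it. Let $\kappa_K:=D_{\rm KL}(\QQ_K\|\hat\PP)$. Proposition \ref{prop:FEED}, applied to $-\theta\hat R_K$ and to $\frac14\sum_{k<K}|e_k|^2$, gives
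\begin{equation}\label{eq:dual}
J_K=\E^{\QQ_K}[\hat R_K]+\kappa_K/\theta,\qquad\E^{\QQ_K}[\cE]\le M(K+\kappa_K).
\end{equation}
For $i=1$, the sum in \eqref{eq:path} is at least $-M\sqrt{K\cE}$, by \eqref{eq:energy}. Thus
\[
J_K\ge\lambda K+\kappa_K/\theta-M\sqrt{K(K+\kappa_K)}-o(1)(K+\kappa_K).
\]
But $J_K\le MK$ by Lemma \ref{lem:known}(i). Hence $\kappa_K=O(K)$ and $\E^{\QQ_K}[\cE]=O(K)$.

\medskip
\emph{Step 5: passage to the limit.} Define subprobability measures $\nu_K$ on $\R^n\times\R^d$ by
\[
\int f\,d\nu_K:=\frac1K\,\E^{\QQ_K}\Big[\sum_{k\in\mathcal R_K}f(X_k,Y_k)\Big].
\]
Their second moments are bounded, by \eqref{eq:energy} and Step 4. Choose a subsequence along which $J_K/K$ tends to its lower limit, $\kappa_K/K\to\kappa$, and $\nu_K\to\nu$ weakly. Then $\nu$ has finite second moments, and the integrals of continuous functions of linear growth converge. By \eqref{eq:path} and \eqref{eq:dual}, for every $i$,
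\[
\liminf_KJ_K/K-\lambda\ge\int\big(\ell(\pi_i(x),y)-\lambda\big)\,d\nu+\kappa/\theta .
\]
Let $i\to\infty$ along indices for which $\mathtt D_i\to D_\Gamma$. Then $\pi_i\to h^*_\Gamma$ pointwise and $|\pi_i(x)|\le M|\xi|$. By dominated convergence, the inequality holds with $h^*_\Gamma$ in place of $\pi_i$.

We need two properties of $\nu$. First, for bounded continuous $\phi$, the sum of $\phi(X_{k+1})-\phi(X_k)$ over $\mathcal R_K$ telescopes on at most $\bar\jmath=o(K)$ intervals. So $x$ and $x+\Lambda y$ have the same image measure under $\nu$, and $\int(u(x+\Lambda y)-u(x))\,d\nu=0$.

Second, $\kappa\ge\int\psi\,d\nu$, with $\psi$ as in \eqref{eq:psi}. To see this, let $\psi_s:=\max\{-s,\min\{\psi,s\}\}$, so that $e^{\psi_s}\le e^\psi+e^{-s}$. At a rejected date, $Y_k$ has conditional density $\varphi_\Gamma(\cdot|X_k)$ under $\hat\PP$. Consequently,
\[
\hat\E\Big[\exp\sum_{k\in\mathcal R_K}\psi_s(X_k,Y_k)\Big]\le(1+e^{-s})^K .
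\]
Proposition \ref{prop:FEED} gives $\kappa_K/K\ge\int\psi_s\,d\nu_K-e^{-s}$. Let $K\to\infty$ and then $s\to\infty$, using that $\psi$ is quadratic.

Combining the two properties with \eqref{eq:psi}, we conclude that
\[
\liminf_KJ_K/K-\lambda\ge\int\Big(\ell(h_\Gamma^*(x),y)+\frac{\psi(x,y)}\theta-\lambda\Big)d\nu
=\big(\lambda^*(\Gamma)-\lambda\big)\,\nu(\R^n\times\R^d)\ge0 .\qedhere
\]
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{th:main}
Under Assumption \ref{as:main}, let $\theta>0$ and let $\Theta\subseteq\cS$ be nonempty.
\begin{enumerate}[(i)]
\item Every learner convergent on $\Theta$ satisfies $\limsup_KK^{-1}J_K(H^K;\Gamma)\le\lambda_\Theta(\Gamma)$ for all $\Gamma\in\cS$.
\item The horizon-free strategy $H^\Theta$ is convergent on $\Theta$, and $K^{-1}J_K(H^\Theta;\Gamma)\to\lambda_\Theta(\Gamma)$ for all $\Gamma\in\cS$.
\end{enumerate}
\end{theorem}

\begin{proof}
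Combine Propositions \ref{prop:upper}, \ref{prop:conv}, and \ref{prop:lower}.
\end{proof}

\begin{remark}\label{rem:universal}
Suppose that every date is declared rejected in Definition \ref{def:learner}. The proof of Proposition \ref{prop:lower} then applies with $\lambda=\lambda^*(\Gamma)$, since only Step 2 involves $\Theta$. The resulting strategy attains $\lambda^*(\Gamma)$ in every stable market, as the work of \citet{Cover} and \citet{Merhav} suggests. The whole gap $\lambda^*-\lambda_\Theta$ is therefore due to the convergence requirement.
\end{remark}

\subsection{Limiting Case: Near the Kelly Criterion}

The correction $\delta$ can make convergence free, even on the class of all stable markets.

\begin{proposition}\label{prop:kelly}
In case (S), let $\Gamma\in\cS$ have $A\ne0$. There is $\theta_0>0$, depending on the market, such that $\lambda_{\cS}(\Gamma)=\lambda^*(\Gamma)$ for $0<\theta<\theta_0$.
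\end{proposition}

\begin{proof}
In this proof, constants do not depend on $\theta\le1$. Let $\Phi\in\cS$. If $\cD(\Phi\|\Gamma)\ge\theta\gK(\Gamma)$, then $g(\Phi)+\cD(\Phi\|\Gamma)/\theta\ge\lambda^*(\Gamma)$ by Lemma \ref{lem:ident}. Otherwise, for small $\theta$, \eqref{eq:coercive} confines $\Phi$ to a fixed compact neighborhood of $\Gamma$ in $\cS$.

On that neighborhood, \eqref{eq:P} gives $|P|\le M\theta$. Equation \eqref{eq:gammav} then gives $|G_\Phi|\le M(\theta+|p|)$, and \eqref{eq:env} at $x=0$ gives $|p|\le M\theta(1+|G_\Phi|)$. So $|G_\Phi|\le M\theta$ for small $\theta$. By \eqref{eq:id1} and \eqref{eq:id3},
\[
g(\Phi)+\cD(\Phi\|\Gamma)/\theta\ge\lambda^*(\Gamma)+\delta(\Gamma)/\theta-M\theta^2 .
\]
Since $\Pi\Gamma_1\neq0$ and $\Lambda$ is onto, the lower bound in \eqref{eq:P} shows that the matrix $N$ of $\Gamma$ has an eigenvalue of at least $\theta/M$. Hence $\delta(\Gamma)/\theta\ge\theta/M$, which dominates the last term for small $\theta$.
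\end{proof}

\section{Interpreting the Cost of Convergence}

By \eqref{eq:id3}, an investor who used the \emph{Kelly} policy of every imitated market would lose nothing to imitation. A convergent learner uses the risk-sensitive policy instead, and \eqref{eq:id1} is the growth it gives up. On a path that is already adverse, it pays for protection against a second adverse change of drift. The possible size of this payment depends on the benchmark.

\subsection{Spanned Benchmarks: The Kelly Fraction Is the Sharp Guarantee}

\begin{theorem}\label{th:spanned}
Consider case (S), and let $\theta>0$.
\begin{enumerate}[(i)]
\item For every nonempty $\Theta\subseteq\cS$ and every $\Gamma\in\cS$, we have $\lambda_\Theta(\Gamma)\ge\lambda^*(\Gamma)/(1+\theta)$.
\item The constant cannot be improved. Let $m=n=1$, $\Sigma=(1,0)$, $\Lambda=(1,\epsilon)$, and $\Xi=0$, and fix $\mu>0$. For $0<\epsilon<1$, there are $\Gamma,\Phi\in\cS$ such that, for every class $\Theta$ containing $\Phi$,
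\[
\lambda^*(\Gamma)\ge\frac{\mu^2}{2(1+\theta\epsilon^2)},
\qquad
\lambda_\Theta(\Gamma)\le\frac{\mu^2}{2(1+\theta)}+O(\epsilon)\quad\text{as }\epsilon\to0 .
\]
This applies in particular to $\Theta=\{\Gamma,\Phi\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For any $\Phi\in\cS$, \eqref{eq:id1} and \eqref{eq:id2} give $\gK(\Phi)-g(\Phi)\le\theta(g(\Phi)-\lambda^*(\Phi))\le\theta g(\Phi)$. By \eqref{eq:id3},
\[
g(\Phi)+\frac1\theta\cD(\Phi\|\Gamma)\ge\frac1{1+\theta}\Big(\gK(\Phi)+\frac1\theta\cD(\Phi\|\Gamma)\Big)\ge\frac{\lambda^*(\Gamma)}{1+\theta}.
\]
Since $\lambda^*(\Gamma)\ge0$, the claim follows.

\medskip
(ii) Put $\beta:=\epsilon^4$. We define three stable markets by their coefficients $(a,A,b,B)$:
\[
\Gamma:\ (\mu,-\beta,0,-\beta),\qquad
\Phi:\ (\mu,\beta,0,-\epsilon\beta),\qquad
\Phi^\circ:\ (\mu-\epsilon\mu,\beta,-\epsilon\mu,-\epsilon\beta).
\]
Equivalently,
\[
\Gamma\xi=\begin{pmatrix}\mu-\beta x\\-\mu/\epsilon\end{pmatrix},\qquad
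\Phi\xi=\begin{pmatrix}\mu+\beta x\\-(\mu+(1+\epsilon)\beta x)/\epsilon\end{pmatrix},\qquad
\Phi^\circ\xi=\Phi\xi-\begin{pmatrix}\epsilon\mu\\0\end{pmatrix}.
\]

\emph{The true market.} Write $Y_k^{(1)}$ and $w_k^{(2)}$ for the indicated coordinates. Under $\Gamma$,
\[
\sum_{k<K}Y_k^{(1)}=\mu K+X_K-X_0-\epsilon\sum_{k<K}w_k^{(2)} .
\]
This sum is Gaussian, with mean $\mu K+O(1)$ and variance $\epsilon^2K+o(K)$ as $K\to\infty$. A constant position $h$ therefore has rate $h\mu-\frac12(1+\theta\epsilon^2)h^2$. Maximizing over $h$ proves the first inequality.

\emph{The cost of imitation.} Under $\Phi$, the factor has stationary mean zero and variance
\[
\sigma^2=\frac{1+\epsilon^2}{1-(1-\epsilon^5)^2}\le2\epsilon^{-5}.
\]
Thus $\beta^2\sigma^2=O(\epsilon^3)$, and
\begin{equation}\label{eq:cheap}
\cD(\Phi\|\Gamma)=\tfrac12\Big(4+\frac{(1+\epsilon)^2}{\epsilon^2}\Big)\beta^2\sigma^2=O(\epsilon),
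\qquad\gK(\Phi)=\tfrac12\mu^2+O(\epsilon^3).
\end{equation}

\emph{The risk-sensitive rate of $\Phi$.} Under $\Phi^\circ$, the factor has stationary mean $-\mu/\beta$ and variance $\sigma^2$. So $\gK(\Phi^\circ)=\frac12(\epsilon^2\mu^2+\beta^2\sigma^2)$, while $\cD(\Phi^\circ\|\Phi)=\frac12\epsilon^2\mu^2$. By \eqref{eq:id3}, $0\le\lambda^*(\Phi)=O(\epsilon^2)$.

\emph{The growth rate of $h^*_\Phi$.} Apply Lemma \ref{lem:known} to $\Phi$. By \eqref{eq:P}, $|P|\le\theta\epsilon^3$, so $N=O(\epsilon^3)$ and $\delta(\Phi)=O(\epsilon^6)$. Write $\gamma^*=(\gamma_1,\gamma_2)'$. Equations \eqref{eq:h} and \eqref{eq:gamma} give
\[
h^*=\mu+\beta x+\gamma_1,\qquad\gamma_2=\epsilon(\gamma_1+\theta h^*).
\]
By \eqref{eq:id1} and $g(\Phi)\ge0$, we have $\Eb_\Phi[\gamma_1^2]\le2\gK(\Phi)=O(1)$. Hence $\Eb_\Phi[\gamma_2^2]=O(\epsilon^2)$. Now \eqref{eq:id2} and \eqref{eq:id1} yield
\[
\theta\big(g(\Phi)-\lambda^*(\Phi)\big)=\tfrac12\Eb_\Phi[\gamma_1^2]+O(\epsilon^2)=\gK(\Phi)-g(\Phi)+O(\epsilon^2).
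\]
Therefore $g(\Phi)=\mu^2/(2(1+\theta))+O(\epsilon^2)$. With \eqref{eq:cheap} and \eqref{eq:lamTheta}, this proves the second inequality.
\end{proof}

In the true market of this example, price shocks reverse, so a long-run investor can hold almost the full position $\mu$. In the imitated market, shocks persist, and the optimal position is smaller. The two markets have the same average return and are hard to tell apart.

\begin{remark}
The factors are responsible for the size of this loss. In case (S), let $\Theta$ be the class of stable markets with $A=0$. For $\Gamma\in\Theta$, put $\zeta:=\Pi\Gamma_0-\Xi$. Lemmas \ref{lem:known} and \ref{lem:ident} give $P=0$, $p=0$, $\lambda^*=\frac{|\zeta|^2}{2(1+\theta)}$, and $g=\frac{(1+2\theta)|\zeta|^2}{2(1+\theta)^2}$. The least entropy rate needed to move $\zeta$ to $\tilde\zeta$ is $\frac12|\tilde\zeta-\zeta|^2$. Minimizing in \eqref{eq:lamTheta} gives $\lambda_\Theta=\big(1-\frac{\theta^2}{1+3\theta+3\theta^2}\big)\lambda^*$, which is at least $\frac23\lambda^*$ for every $\theta$.
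\end{remark}

\subsection{Unspanned Benchmarks: A Dichotomy}

\begin{theorem}\label{th:unspanned}
Consider case (U). Let $\theta>0$ and $\Gamma\in\cS$.
\begin{enumerate}[(i)]
\item If $\Sigma\Lambda'\ne0$, then $\lambda_{\cS}(\Gamma)=-\infty$. Thus $K^{-1}J_K(H^K;\Gamma)\to-\infty$ for every learner convergent on $\cS$. More precisely, fix $M_0>0$ and let
\[
\Theta_s:=\{\Phi:\ |\Phi|\le M_0,\ \|I_n+\Lambda\Phi_1\|_{\rm op}\le1-s\}.
\]
There are $M_1,M_2>0$ such that $-M_1s^{-2}\le\lambda_{\Theta_s}(\Gamma)\le-M_2s^{-2}$ for all small $s>0$.
\item If $\Sigma\Lambda'=0$, then $\lambda_{\cS}(\Gamma)>-\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose a row vector $C^\circ$ with $\Pi\Lambda'(C^\circ)'\ne0$. Let $\Phi^s$ be the market with
\[
a=0,\quad A=0,\quad b=0,\quad B=-sI_n,\quad c=0,\quad C=C^\circ .
\]
It exists because we are in case (U). After scaling down $C^\circ$ if necessary, $\Phi^s\in\Theta_s$ for all small $s$.

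Since $\Pi\Phi^s=0$, \eqref{eq:P} gives $P=0$. Equation \eqref{eq:env} becomes $p=\theta(C^\circ)'+(1-s)p$, so $p=\theta(C^\circ)'/s$. By \eqref{eq:h} and \eqref{eq:gamma},
\begin{equation}\label{eq:hedge}
\Sigma'h^*_{\Phi^s}=\frac\theta{1+\theta}\,\Pi\Big(\Xi+\frac{\Lambda'(C^\circ)'}s\Big).
\end{equation}
Under $\Phi^s$, the factor has stationary mean zero and covariance $\Lambda\Lambda'/(s(2-s))$. As $\Phi^s$ is bounded, $\cD(\Phi^s\|\Gamma)=O(1/s)$. On the other hand,
\[
g(\Phi^s)=\tfrac12|\Xi|^2-\tfrac12|\Sigma'h^*_{\Phi^s}|^2
=-\frac{\theta^2|\Pi\Lambda'(C^\circ)'|^2}{2(1+\theta)^2s^2}+O(1/s).
\]
This proves the upper bound on $\lambda_{\Theta_s}(\Gamma)$. Letting $s\to0$ gives $\lambda_{\cS}(\Gamma)=-\infty$.

For the lower bound, let $\Phi\in\Theta_s$ and consider the cash strategy $h=0$. Its return $R_K$ is Gaussian under $\Phi$. With $\tilde B:=I_n+\Lambda\Phi_1$, we have $\|(I_n-\tilde B)^{-1}\|_{\rm op}\le1/s$. The asymptotic mean of $R_K$ per period is thus at least $-M/s$, and its asymptotic variance per period is
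\[
\big|\big(I_d+\Phi_1(I_n-\tilde B)^{-1}\Lambda\big)'\Xi\big|^2\le M/s^2 .
\]
Hence $g(\Phi)\ge\lambda^*(\Phi)\ge-M/s^2$, uniformly on $\Theta_s$.

\medskip
(ii) Here $\Pi\Lambda'=0$. For any $\Phi\in\cS$, \eqref{eq:h} and \eqref{eq:gamma} give $\Pi\gamma^*_\Phi=-\frac\theta{1+\theta}\Pi(\Phi\xi-\Xi)$. By \eqref{eq:id1} and the formula for $\bar\ell$, we get $g(\Phi)\ge-\Xi_\perp'\Eb_\Phi[Y]$. Now $\Eb_\Phi[Y]=\Gamma\,\Eb_\Phi[\xi]+\bar\gamma$, so \eqref{eq:coercive} gives $|\Eb_\Phi[Y]|\le M(1+\cD(\Phi\|\Gamma)^{1/2})$. Therefore $g(\Phi)+\cD(\Phi\|\Gamma)/\theta$ is bounded below on $\cS$.
\end{proof}

The term of order $1/s$ in \eqref{eq:hedge} is an intertemporal hedge against a persistent factor in the benchmark's drift. Holding it costs growth of order $s^{-2}$, while imitating the market that calls for it costs entropy of order at most $s^{-1}$. The true market need not have a persistent factor. It is enough that the learner would converge if it had one.

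\section{Consequences for Reinforcement Learning}

Theorem \ref{th:main}(i) makes no assumption on how the controls are computed. It applies to any policy gradient or actor-critic scheme that trades on the observed market and satisfies \eqref{eq:conv}. We now consider two natural remedies: exploration and prior training.

Suppose that the investor first watches the market for $\lfloor\tau K\rfloor$ periods, with $\tau\ge0$ fixed, and then trades for $K$ periods. The sums in $R_K$ and in \eqref{eq:conv} run over the trading dates, and the expectation in $J_K$ includes the training sample. As in \citet{LRa}, she executes $h_k=\bar h_k+v_k$. The shocks $v_k$ are independent, centered, and independent of $(w_k)$, with uniformly bounded covariances $\Psi_k$.

\begin{proposition}\label{prop:RL}
In this setting, if the baseline controls $\bar h_k$ are convergent on $\Theta$, then for every $\Gamma\in\cS$,
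\[
\limsup_K\frac{J_K(H^K;\Gamma)}K\le\inf_{\Phi\in\Theta}\Big[g(\Phi)+\frac{1+\tau}\theta\,\cD(\Phi\|\Gamma)\Big].
\]
The same bound holds if $R_K$ is replaced by the policy-averaged return $\sum_k\big(\ell(\bar h_k,Y_k)-\frac12\tr(\Psi_k\Sigma\Sigma')\big)$ of \citet{LRa}. Consequently, for each fixed $\tau$, such learners obey the upper bounds of Theorems \ref{th:spanned}(ii) and \ref{th:unspanned}(i).
\end{proposition}

\begin{proof}
Fix $\Phi\in\Theta$. By concavity, $\ell(h_k,Y_k)\le\ell(\bar h_k,Y_k)+v_k'\Sigma(Y_k-\Sigma'\bar h_k)$. The time average of the last term tends to zero in $\PP_\Phi$-probability. Indeed, \eqref{eq:conv} and the Cauchy--Schwarz inequality allow us to replace $\bar h_k$ by $h^*_\Phi(X_k)$, and the resulting sum is centered with variance $O(K)$.

For either definition of the return, it follows that $\PP_\Phi(R_K\le K(g(\Phi)+\epsilon))\to1$ for every $\epsilon>0$. The log likelihood ratio of all the data, divided by $K$, tends to $(1+\tau)\cD(\Phi\|\Gamma)$. We conclude as in Proposition \ref{prop:upper}. In the two theorems, the entropy terms are $O(\epsilon)$ and $O(1/s)$, and the factor $1+\tau$ does not change these orders.
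\end{proof}

\section{Conclusions}

We have computed the best long-run risk-sensitive rate of a convergent learner in stable Gaussian factor markets with unknown drifts and known nondegenerate volatilities. With a spanned benchmark, the sharp guarantee is the fraction $1/(1+\theta)$ of the known-parameter rate. With an unspanned benchmark, convergence in all stable markets is compatible with a finite rate exactly when asset and factor noises are uncorrelated.

These results concern an investor whose criterion includes her own estimation risk. They do not contradict convergence results or episodic regret bounds in which each learned policy is evaluated separately. They are also asymptotic, and the rate $-\infty$ relies on unconstrained positions and on a class with arbitrarily persistent factors.

For the design of learning methods, formula \eqref{eq:lamTheta} gives an exact test. Convergence on $\Theta$ is compatible with the optimal rate in the market $\Gamma$ if and only if $g(\Phi)+\cD(\Phi\|\Gamma)/\theta\ge\lambda^*(\Gamma)$ for every $\Phi\in\Theta$. When the test fails, an investor who wants the optimal rate must narrow the class or give up convergence to the known-parameter policy.

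\end{document}
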